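\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
\Large\bf Semi-supervised learning without a valley:\\
a random mixture determines its components
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When can a fixed training sample, together with unlimited unlabelled data, attain the Bayes risk? The known answers require special structure, such as parametric classes, independent coordinates, or a valley of the density between the classes.

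We show that no such structure is needed when the class densities are drawn independently from standard nonparametric priors. If they are analytic, non-quadratic transforms of independent stationary Gaussian fields with $C^1$ paths and non-analytic covariances, then almost surely their mixture determines the number of classes and every class density. One well located label per class then gives Bayes consistency, however much the classes overlap. For two classes with sufficiently smooth Mat\'ern log-densities, of smoothness $\nu$ in dimension $d$, an explicit algorithm with one label and $l$ unlabelled points has excess risk at most $l^{-\rho+o(1)}$, where $\rho=2\nu d/\{(2\nu+d)(2\nu+d+2)\}$. No algorithm has a better exponent.
\end{abstract}

\noindent\textit{Semi-supervised learning; Nonparametric mixtures; Identifiability; Optimal rates.}

\section{Introduction}

Semi-supervised learning (SSL) goes back at least to Scudder \cite{scudder}. Its basic theoretical fact is due to Castelli and Cover \cite{cc}: if the density $f$ of the features determines the class densities of which it is the mixture, then labels are needed only to name the classes. Dan et al.\ \cite{dan} extend this to many nonparametric classes. The difficulty lies in the premise. Every density can be split in infinitely many ways, and the known conditions that single out one splitting are structural. They include a parametric form \cite{teicher}, independence between coordinates within each class \cite{hz,amr,khy}, observations that come in groups from the same class \cite{vs}, and separation of the components \cite{aragam}. A second line of work replaces identifiability by the assumption that the labels vary little within the clusters of $f$ \cite{rigollet,asw}.

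Cholaquidis, Fraiman and Sued \cite{cfs} posed the question in its sharpest form. They freeze the training sample, let only the number $l$ of unlabelled points grow, and ask for almost sure convergence of the error to the Bayes risk. They obtain it for a self-training algorithm when the Bayes regions are connected and $f$ has a deep valley along their whole common boundary. They argue that such hypotheses are close to necessary, so that this form of SSL would be confined to exceptional problems.

Their counterexamples do show that no rule is consistent for all problems. We prove that one rule can be consistent for almost all of them. Here ``almost all'' refers to the usual way of drawing a density at random, which is to transform a Gaussian field \cite{lenk,msw}, independently for each class. The classes may have the same prior and the same support, and the Bayes regions need not be connected. There are three results.
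\begin{itemize}
\item The mixture almost surely determines the number of classes and all the class densities (Theorem \ref{ident}).
\item One well located label per class therefore gives consistency in the sense of \cite{cfs} (Theorem \ref{cons}). For example, any problem with smooth positive class densities becomes solvable once these are multiplied by independent, identically distributed random factors, which can be taken arbitrarily close to one.
\item For two classes with Mat\'ern log-densities we find the best possible exponent of convergence, and an explicit algorithm that attains it with a single label (Theorems \ref{upper} and \ref{lower}).
\end{itemize}

The mechanism is easiest to see when $f=f_0+f_1$, with $f_k$ proportional to $e^{W_k}$ and $W_0,W_1$ independent copies of one field. The fine fluctuations of $f_k$ near $x$ have size proportional to $f_k(x)$, and independent fluctuations add in squares. So a suitably normalized local variance $\Gamma_x(f,f)$ of the fine fluctuations of $f$ equals $f_0(x)^2+f_1(x)^2$. With $\eta=f_1/f$ this reads
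\begin{equation}\label{valley}
\frac{\Gamma_x(f,f)}{f(x)^2}=\frac12+2\Big(\eta(x)-\frac12\Big)^2 .
\end{equation}
A valley of constant depth along the whole Bayes boundary is thus present after all. It lies in the relative roughness of the density.

To our knowledge, these are the first results in which a nonparametric mixture is identified from the independent generation of its components. The closest idea is the hypothesis of Sch\"olkopf et al.\ \cite{sch} that unlabelled data can help when the label causes the features through an independent mechanism. Janzing and Sch\"olkopf \cite{js} proved a gain of this kind for the interpolation of a monotone deterministic relation. In our setting the unlabelled data determine everything except the names of the classes. Nonlinear independent component analysis \cite{so} also separates independent processes, but from an invertible transform of them, whereas we observe one scalar sum.

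Several tools have known antecedents. Quadratic variations of Gaussian processes are classical \cite{il}, as is the estimation of a local variance from noisy data \cite{hms}. Iterated brackets were used in \cite{yor,al} to find the filtrations generated by quadratic Brownian martingales. We also use the expression of a Hessian through the carr\'e du champ \cite{bgl}, simultaneous diagonalization \cite{lra}, and the idea behind the van Trees inequality \cite{gl}. Our treatment of infinitely differentiable fields is inspired by the lower limits for convolution tails in \cite{fk}.

Section \ref{setup} fixes the notation and the model. Section \ref{secident} contains the identifiability theorem, and Section \ref{seccons} deduces consistency. The explicit algorithm is given in Section \ref{secalg} and its optimality in Section \ref{secopt}. Section \ref{secrem} examines the hypotheses. All proofs are in Appendices A and B.

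\section{Notation and set-up}\label{setup}

Let $S=[0,1]^d$. A classification problem with $K\ge2$ classes is a list of nonnegative functions $f_1,\dots,f_K$ on $S$, with $\P(X\in B,Y=k)=\int_Bf_k$. Thus $f_k$ is the density of class $k$ multiplied by its weight, and $f=\sum_kf_k$ is the density of $X$. The Bayes rule is $g^*(x)=\arg\max_kf_k(x)$. For a given problem, $L(g)$ denotes the probability of error of a rule $g$, and $L^*=L(g^*)$. We observe an iid sample $\X_l=(X_1,\dots,X_l)$ from $f$, whose labels $Y_1,\dots,Y_l$ are hidden, and a training sample $\D^n=\{(X^1,Y^1),\dots,(X^n,Y^n)\}$ of fixed size.

A \emph{model} is a random problem of the form
\begin{equation}\label{model}
f_k=\frac1Z\,\phi_k(m_k+W_k),\qquad Z=\sum_{k=1}^K\int_S\phi_k(m_k+W_k).
\end{equation}
Here $W_1,\dots,W_K$ are independent centred stationary Gaussian fields on $\R^d$, with spectral measures $\mu_k$, so that $\E W_k(x)W_k(0)=\int e^{i\lambda\cdot x}\mu_k(d\lambda)$. The \emph{links} $\phi_k$ are deterministic. The \emph{shift} $m_k$ is any element of the Cameron--Martin space of $W_k|_S$. We assume the following.

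\begin{itemize}
\item[H1.] Each $W_k$ has $C^1$ paths and a non-analytic covariance, that is, $\int e^{\eps|\lambda|}\mu_k(d\lambda)=\infty$ for every $\eps>0$.
\item[H2.] Each $\phi_k:\R\to[0,\infty)$ is real analytic, has infimum $0$, and is not a polynomial of degree at most two.
\end{itemize}

Positive multiples of the exponential, logistic, probit and softplus links satisfy H2. Write $\jb\lambda=(1+|\lambda|^2)^{1/2}$. The Mat\'ern field of smoothness $\nu$ has spectral density $\sigma^2\jb\lambda^{-2\nu-d}$. Its paths are locally $C^{\nu'}$ for every $\nu'<\nu$, so it satisfies H1 if $\nu>1$. Its Cameron--Martin space is the Sobolev space $H^{\nu+d/2}$, so every smooth function on $S$ is an admissible shift; see \cite{vv}.

The problem is drawn once, and the data are then drawn from it. Almost sure statements refer to both draws. By the Cameron--Martin theorem the shifts do not change the null sets of the law of the problem. We therefore take $m_k=0$ in all proofs.

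\section{What the density of the features determines}\label{secident}

Three lemmas lead to the main theorem. The first constructs the local variance used in \eqref{valley}. It applies even if the fields are infinitely differentiable or have different covariances.

\begin{lemma}\label{gamma}
Let $W_k$, $k\in J$, be a nonempty finite family of fields satisfying H1, and let $\mathcal G$ be a space of real analytic functions on $\R$ of at most countable dimension. There are numbers $\theta_k\ge0$ with $\sum_J\theta_k=1$, and a deterministic operation $\Gamma_x(F,G)$, which depends on the functions $F,G$ only through their germs at $x$, with the following property. If $x$ is fixed and the fields indexed by $J'\subset J$ are independent, then almost surely, for all $u_k,v_k\in\mathcal G$,
\[
\Gamma_x\Big(\sum_{k\in J'}u_k(W_k),\sum_{k\in J'}v_k(W_k)\Big)=\sum_{k\in J'}\theta_k\,(u_k'v_k')(W_k(x)).
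\]
\end{lemma}

The right-hand side is again a sum of functions of the separate fields, so the operation can be iterated. The second lemma says that the iteration keeps producing new functions.

\begin{lemma}\label{infdim}
Let $\phi$ satisfy H2. The smallest linear space that contains $\phi$ and is closed under $(u,v)\mapsto u'v'$ has infinite dimension.
\end{lemma}

Together these will give the unordered values $f_1(x),\dots,f_K(x)$ at each point. The third lemma allows us to follow each class through the points where two values meet.

\begin{lemma}\label{tangent}
Assume H1 and H2, and fix a line segment in $S$. Almost surely, for all $k\ne k'$, the function $f_k-f_{k'}$ and its derivative along the segment have no common zero on the segment.
\end{lemma}

\begin{theorem}\label{ident}
Consider two models satisfying H1 and H2. They may be equal, or may differ in their numbers of classes, covariances, links and shifts. There are sets of problems $E$ and $\tilde E$, of probability one under the first and the second model respectively, with the following property. If $(f_1,\dots,f_K)\in E$, $(\tilde f_1,\dots,\tilde f_{\tilde K})\in\tilde E$ and
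\[
f_1+\dots+f_K=\tilde f_1+\dots+\tilde f_{\tilde K}\quad\text{on }S,
\]
then $K=\tilde K$, and there is a permutation $\pi$ such that $\tilde f_k=f_{\pi(k)}$ on $S$ for every $k$.
\end{theorem}

\section{Consistency with a fixed training sample}\label{seccons}

Labels are now needed only to name the components. We use the analogue of the good training set condition of \cite{cfs}.

\begin{itemize}
\item[H3.] For each $i\le n$, the label $Y^i$ is the unique maximizer of $k\mapsto f_k(X^i)$. Every class that is the unique maximizer at some point of $S$ occurs in $\D^n$.
\end{itemize}

One point per class is enough for H3, whatever the number of connected components of the Bayes regions.

Fix a countable list of models with zero shifts, all satisfying H1 and H2, and give each a positive prior weight. Let $f_{(1)},\dots,f_{(K)}$ be the components in decreasing order of their values at the centre of $S$, which are almost surely distinct. Put
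\[
F=(f_{(1)},\dots,f_{(K)},0,0,\dots)/\|f\|_\infty,\qquad F_l=\E(F\mid\X_l),
\]
and let $\kappa_l(x)$ be the first index at which the sequence $F_l(x)$ is largest. No label has been used so far. Define $g_l(x)=Y^i$, where $i$ is the first index with $\kappa_l(X^i)=\kappa_l(x)$, and define $g_l(x)=1$ if there is no such index.

\begin{theorem}\label{cons}
Let the problem be drawn from any model in the list, modified by arbitrary shifts. Almost surely, for every training sample satisfying H3,
\begin{equation}\label{consistency}
\lim_{l\to\infty}L(g_l)=L^*\qquad\text{and}\qquad\lim_{l\to\infty}\frac1l\sum_{i=1}^l\I_{g_l(X_i)\ne Y_i}=L^* .
\end{equation}
\end{theorem}

The rule does not depend on the shifts, or on which model of the list is the true one.

\section{Algorithm}\label{secalg}

We return to two classes, labelled $0$ and $1$, and replace the posterior mean by an explicit procedure.

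\begin{itemize}
\item[H4.] Both links are the exponential, and $W_0,W_1$ are Mat\'ern fields with the same known parameters $\sigma>0$ and $\nu>\max\{2,d\}$.
\end{itemize}

The Bayes rule is given by the sign of $\Delta=f_1-f_0$, and $\Delta^2=2(f_0^2+f_1^2)-f^2$. The algorithm estimates $\Delta^2$ without labels, takes a square root locally, and propagates the sign from one labelled point.

Put $\beta=2\nu+d$, $p=\lceil\nu\rceil-1$ and $r=\lceil d/2\rceil$. Choose
\[
h\asymp l^{-1/\beta},\qquad b\asymp h^{d/(\beta+2)},
\]
with $1/b$ and $b/h$ integers. Divide $S$ into cubes $Q$ of side $b$, and each $Q$ into $N=(b/h)^d$ cells $x+[0,h]^d$. Let $G_Q$ be the set of the corners $x$ of these cells, and let $\|\cdot\|_Q$ be the supremum norm on $Q$. Note that $N^{-1/2}\asymp b^{\nu+1}$.

Fix smooth real functions $\varphi,\psi$ with compact support in $(0,1)^d$. We require that $\int\varphi=1$ and that the moments of $\varphi$ of orders $1,\dots,r$ vanish. We require that the moments of $\psi$ of orders $0,\dots,\lceil\beta\rceil$ vanish, and that $\sigma^2\int|\hat\psi(\lambda)|^2|\lambda|^{-\beta}d\lambda=1$, where $\hat\psi(\lambda)=\int e^{-i\lambda\cdot y}\psi(y)dy$. Set
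\[
\varphi_x(y)=h^{-d}\varphi\Big(\frac{y-x}h\Big),\qquad\psi_{x,t}(y)=t^{-d-\nu}\psi\Big(\frac{y-x}t\Big).
\]
Let $\alpha_1,\dots,\alpha_r$ solve $\sum_j\alpha_jj^{-i}=\I_{i=0}$ for $0\le i<r$. Let $\P'$ and $\P''$ denote averages over the two halves of $\X_l$, and define
\begin{equation}\label{U}
U_x=2\sum_{j=1}^r\alpha_j\,(\P'\psi_{x,h/j})(\P''\psi_{x,h/j})-(\P'\varphi_x)(\P''\varphi_x).
\end{equation}

\begin{description}
\item[Initialization:] For each cube $Q$, choose a polynomial $P_Q$ of degree at most $p$ that minimizes $\sum_{x\in G_Q}(U_x-P_Q(x)^2)^2$. Take a cube $Q$ containing $X^1$, change the sign of $P_Q$ if necessary so that $(2Y^1-1)P_Q(X^1)\ge0$, and mark $Q$.
\item[STEP $j$:] Take an unmarked cube $Q$ that shares a face with a marked cube $Q'$. Replace $P_Q$ by $-P_Q$ if $\|P_Q+P_{Q'}\|_Q<\|P_Q-P_{Q'}\|_Q$. Mark $Q$.
\item[OUTPUT:] When all cubes are marked, return $g_l(x)=\I_{P_Q(x)\ge0}$ for $x\in Q$.
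\end{description}

\section{Optimality of the algorithm}\label{secopt}

We write $a_l\lesssim a_l'$ if almost surely, for every $\eps>0$, we have $a_l\le l^\eps a'_l$ for all large $l$, uniformly over the cubes, cells and polynomials involved. The following lemma says that the $U_x$ behave like $N$ noisy measurements of $\Delta^2$ in each cube.

\begin{lemma}\label{local}
Assume H4. For all cubes $Q$ and all polynomials $P$ of degree at most $2p$,
\[
\Big|\frac1N\sum_{x\in G_Q}P(x)\big(U_x-\Delta(x)^2\big)\Big|\lesssim N^{-1/2}\|P\|_Q .
\]
\end{lemma}

Define
\[
\rho=\frac{2\nu d}{(2\nu+d)(2\nu+d+2)},\qquad\text{so that } b^{2\nu}\asymp l^{-\rho}.
\]

\begin{theorem}\label{upper}
Assume H4, with arbitrary shifts, and suppose that $\Delta(X^1)\ne0$ and $Y^1=g^*(X^1)$. Almost surely, the algorithm of Section \ref{secalg} satisfies \eqref{consistency} and
\[
L(g_l)-L^*\le l^{-\rho+o(1)} .
\]
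\end{theorem}

\begin{theorem}\label{lower}
Assume H4 with zero shifts. Let $X^1,\dots,X^n$ be fixed points and $Y^i=g^*(X^i)$. There is $c>0$ such that, for all large $l$, every rule $g_l$ built from $\X_l$ and $\D^n$ satisfies
\[
\P\big(L(g_l)-L^*\ge c\,l^{-\rho}\big)\ge c .
\]
\end{theorem}

The lower bound holds under the prior itself. In particular it applies to the Bayesian rule that knows this prior.

\section{Some remarks regarding the assumptions}\label{secrem}

\begin{itemize}
\item[1)] Quadratic links must be excluded. Let $W_1,W_2$ have the same law and let $\phi_k(w)=w^2$. A rotation of $(W_1,W_2)$ by $45$ degrees preserves both its law and the mixture, and it changes the components. The condition $\inf\phi_k=0$ is also needed, since otherwise a constant could be moved from one class to another.

\item[2)] The $C^1$ condition cannot be replaced by continuity. Take $d=1$, exponential links and two independent stationary Ornstein--Uhlenbeck processes with the same law. Exchanging them after their first meeting preserves the mixture and, by the strong Markov property, the law. It reverses the Bayes rule beyond the meeting point.

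\item[3)] H1 excludes the squared exponential covariance. With exponential links the conclusion of Theorem \ref{ident} still holds for such fields, for a classical reason. Their paths are entire functions, and by Borel's theorem exponentials of entire functions with non-constant differences are linearly independent. We do not treat covariances that are analytic only in a strip.

\item[4)] Under H4 the valley condition of \cite{cfs} almost surely fails whenever both Bayes regions are nonempty. That condition forces $f$ to be minimal at every common boundary point of the two regions. At such a point $\nabla\log f=\nabla(W_0+W_1)/2$, taking zero shifts. The boundary depends only on $W_1-W_0$, which is independent of $W_0+W_1$. Hence this gradient is almost surely nonzero at an interior boundary point chosen as a function of $W_1-W_0$.

\item[5)] The exceptional null set cannot be removed, because all splittings of a given $f$ produce the same unlabelled data. The theorems make no claim about a problem specified in advance. They also rely on the classes being the independent objects. If $f$ and $\eta$ were drawn independently instead, $\X_l$ would be independent of $\eta$. This is the asymmetry predicted in \cite{sch}.
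\end{itemize}

\section{Concluding remarks}

With a frozen training sample, consistency requires neither a valley, nor connected Bayes regions, nor separated classes. Under H1 and H2 it is enough that the classes were generated independently.

The price is a large unlabelled sample. For $d=2$ and $\nu=3$ the optimal exponent is $\rho=0.15$, and $\rho\to0$ as $\nu\to\infty$. Great smoothness makes the problem harder, because the information is carried by the fine fluctuations of the density. The optimal exponent for three or more classes, and for $\nu\le\max\{2,d\}$, is left open.

\section*{Appendix A}

\textit{Proof of Lemma \ref{gamma}.}
By H1 and H\"older's inequality, there is a coordinate direction in which the marginal $\mu$ of $\sum_J\mu_k$ has no exponential moment. Restrict all functions to the line through $x$ in that direction, and take $x$ as its origin. We construct a sequence of linear functionals $L_j$ with two properties.
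\begin{itemize}
\item[(a)] The function $\lambda\mapsto L_j[e^{i\lambda\,\cdot}]$ has norm one in $L^2(\mu)$ and tends to zero pointwise.
\item[(b)] For every $W=W_k$ and every real analytic $u$, $L_j[u(W)]-u'(W(0))L_jW\to0$ in probability.
\end{itemize}

\emph{Case 1: some moment of $\mu$ is infinite.} Let $q$ be the largest integer with $\int\lambda^{2q}d\mu<\infty$. Since the paths are $C^1$, $q\ge1$. The paths lie in $H^q_{\rm loc}$, so by stationarity and Fubini's theorem $W^{(q)}$ exists almost surely at each fixed point. Take $t_j\downarrow0$ and put
\[
L_jF=\frac{F^{(q)}(t_j)-F^{(q)}(0)}{s_j},\qquad s_j^2=\int\lambda^{2q}|e^{i\lambda t_j}-1|^2d\mu .
\]
Fatou's lemma gives $s_j/t_j\to\infty$, and (a) follows. Next,
\[
[u(W)]^{(q)}=u'(W)W^{(q)}+\Phi(W,\dots,W^{(q-1)})
\]
with $\Phi$ smooth. The increments of $W,\dots,W^{(q-1)}$ over $[0,t_j]$ are $O_\P(t_j)$. So the difference in (b) is $O_\P(t_j/s_j)$.

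\emph{Case 2: all moments of $\mu$ are finite.} The paths are then $C^\infty$ on the line. Put
\[
a_j=\|\lambda^j\|_{L^2(\mu)}/j!,\qquad R_j=(a_je^{\sqrt j})^{1/j}.
\]
The sequence $R_j$ is unbounded, because $\int e^{\eps|\lambda|}d\mu\le\mu(\R)^{1/2}\sum_j\eps^ja_j$. Let $j$ run through the indices with $R_j=\max_{1\le i\le j}R_i$. Along them $R_j\to\infty$. Put $L_jF=F^{(j)}(0)/(j!\,a_j)$. Property (a) holds because $\mu$ has unbounded support.

The variable $w_i=W^{(i)}(0)/i!$ is centred Gaussian, with standard deviation at most $a_i$. By the Borel--Cantelli lemma and the analyticity of $u$, there is an almost surely finite $B$ such that $|w_i|\le Bia_i$ and $|u^{(i)}(w_0)|/i!\le B^i$ for all $i\ge1$. By Fa\`a di Bruno's formula the difference in (b) equals
\begin{equation}\label{faa}
\frac1{a_j}\sum_{q\ge2}\frac{u^{(q)}(w_0)}{q!}\sum_{\substack{j_1+\dots+j_q=j\\ j_1,\dots,j_q\ge1}}w_{j_1}\cdots w_{j_q}.
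\end{equation}
At the cost of a factor $q$ we may suppose that $j_1$ is the largest part. Then
\[
\sqrt j-\sqrt{j_1}\le\frac{j-j_1}{2\sqrt{j_1}}\le\frac12\sum_{i\ge2}\sqrt{j_i},
\qquad\text{so}\qquad
\frac{a_{j_1}\cdots a_{j_q}}{a_j}\le\prod_{i\ge2}e^{-\sqrt{j_i}/2}\Big(\frac{R_{j_i}}{R_j}\Big)^{j_i}.
\]
Fix $B_0$. On $\{B\le B_0\}$ bound all factors in \eqref{faa} except $w_{j_1}$ by means of $B_0$, and then use $\E|w_{j_1}|\le a_{j_1}$. The expected absolute value of \eqref{faa} on that event is at most
\[
\sum_{q\ge2}qB_0^{2q-1}\omega_j^{q-1},\qquad\text{where }\ \omega_j=\sum_{1\le i\le j}i\,e^{-\sqrt i/2}(R_i/R_j)^i .
\]
By dominated convergence $\omega_j\to0$, which proves (b).

\emph{Conclusion.} By (a), the Gaussian variables $\xi_{kj}=L_jW_k$ satisfy $\sum_k\E\xi_{kj}^2=1$, and for each $k$ they tend weakly to zero in $L^2$. Pass to a subsequence, and renumber it, so that the following hold for all $k$: $\E\xi_{kj}^2$ has a limit $\theta_k$; $|\E\xi_{ki}\xi_{kj}|\le2^{-j}$ for $i<j$; and (b) holds almost surely for all $u$ in a basis of $\mathcal G$. By stationarity the subsequence can be chosen independently of $x$.

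For $k,k'\in J'$, the average $2^{-i}\sum_{j\le2^i}\xi_{kj}\xi_{k'j}$ has variance $O(2^{-i})$. It therefore converges almost surely to $\theta_k\I_{k=k'}$. Define
\[
\Gamma_x(F,G)=\lim_{i\to\infty}2^{-i}\sum_{j\le2^i}(L_jF)(L_jG),
\]
omitting finitely many terms if they are undefined. The errors in (b) contribute nothing to this limit, by the Cauchy--Schwarz inequality, and the formula follows.\qed

\bigskip\noindent
\textit{Proof of Lemma \ref{infdim}.}
Let $\mathcal U$ be the space of derivatives of the functions in question. It contains $\phi'$ and is closed under $u\mapsto(u^2)'$. A nonzero analytic solution of $(u^2)'=cu$ is affine. So $\dim\mathcal U=1$ would make $\phi'$ affine, contrary to H2.

Suppose that $2\le\dim\mathcal U<\infty$, and fix $w\in\R$. Some nonzero element of $\mathcal U$ vanishes at $w$, and there is a largest order of vanishing $q\ge1$ at $w$. If $u$ has order $q$, then $(u^2)'$ has order $2q-1$. Hence $q=1$. It follows that the elements vanishing at $w$ form a line, and that $\dim\mathcal U=2$. A generator $u$ of this line satisfies $(u^2)'=cu$, so it is affine. Using two values of $w$, we see that $\mathcal U$ consists of affine functions. This again contradicts H2.\qed

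\bigskip
We use Bulinskaya's lemma in the following form \cite[Proposition 6.11]{aw}. A $C^1$ random map from an open subset of $\R^q$ to $\R^{q+1}$, whose values have uniformly bounded densities, almost surely misses any given point.

\bigskip\noindent
\textit{Proof of Lemma \ref{tangent}.}
Let $V=\phi_k(W_k)-\phi_{k'}(W_{k'})$ on the segment. By Bulinskaya's lemma, the curve $(W_k,W_{k'})$ misses the countable set of pairs $(w,w')$ with $\phi_k'(w)=\phi_{k'}'(w')=0$. By symmetry it is therefore enough to exclude double zeros of $V$ at which $W_k$ lies in the interior of a fixed compact interval $T$ on which $\phi_k'$ does not vanish.

Suppose there is such a zero, and let $\eps>0$. Since $V$ is $C^1$, for all large $j$ one of $j$ equally spaced points $t$ of the segment satisfies $W_k(t)\in T$ and $|V(t)|\le\eps/j$. Conditionally on $W_{k'}$, each point does so with probability at most $C\eps/j$. By Fatou's lemma the event has probability at most $C\eps$, and $\eps$ is arbitrary.\qed

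\bigskip\noindent
\textit{Proof of Theorem \ref{ident}.}
Index the classes of the two models by disjoint sets. Put $\epsilon_k=1$ on the first and $\epsilon_k=-1$ on the second. Let $\mathcal G$ be the smallest linear space that contains all the links and is closed under $(u,v)\mapsto u'v'$. Let $S'$ be a countable dense subset of the interior of $S$. We shall use countably many almost sure properties, each concerning the fields of one model only. The sets $E$ and $\tilde E$ consist of the problems produced by fields with all these properties.

\emph{Step 1: a family of identities.} Suppose that $\sum_{k\in J}\epsilon_kf_k=0$ on $S$ for a nonempty set $J$ of indices. At the start, $J$ contains all of them. Apply Lemma \ref{gamma} to $J$, and call $k$ \emph{active} if $\theta_k>0$. For active $k$, replace $W_k$ by $W_k/\sqrt{\theta_k}$ and $\phi_k$ by $\phi_k(\sqrt{\theta_k}\,\cdot)$. We may then take $\theta_k=1$ for all active $k$. Absorb the normalizing constant of each model into its links, so that $f_k=\phi_k(W_k)$.

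Let $\mathcal V$ be the smallest linear space of lists $u=(u_k)_{k\in J}$ that contains $\phi=(\phi_k)_{k\in J}$ and is closed under the product $(u*v)_k=\theta_ku_k'v_k'$. We claim that
\begin{equation}\label{ids}
\sum_{k\in J}\epsilon_ku_k(W_k)=0\quad\text{on }S,\qquad\text{for all }u\in\mathcal V.
\end{equation}
This holds for $\phi$. Suppose that it holds for $u$ and $v$. Then the two models give the same two functions $\sum u_k(W_k)$ and $\sum v_k(W_k)$. Apply $\Gamma_x$ to these functions and evaluate the result in each model separately. This gives \eqref{ids} for $u*v$ at every $x\in S'$, and hence on $S$ by continuity.

\emph{Step 2: matching the active classes at a point.} Fix $x\in S'$. For active $k$ put $w_k=W_k(x)$ and $c_k=\phi_k''(w_k)$, and define a linear functional on $\mathcal V$ by $\ell_k(u)=u_k'(w_k)$.

Within either model, almost surely the $c_k$ are distinct and $\phi_k'(w_k)\ne0$, since $\phi_k''$ is analytic and not constant. The $\ell_k$ of one model are also almost surely linearly independent. To see this, note that the projection of $\mathcal V$ on the coordinates of that model is a deterministic space, because a common factor in the links does not change it. By Lemma \ref{infdim}, for each active $k$ the functionals $u\mapsto u_k'(w)$, $w\in\R$, span a space of infinite dimension. Values of the $w_k$ that give independent functionals can therefore be chosen one after another. So some determinant $\det[(u^i_k)'(w_k)]_{i,k}$ is a nonzero analytic function of $(w_k)$, and it vanishes with probability zero.

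The list $(\phi*u)*v+(\phi*v)*u-(u*v)*\phi$ has coordinates $2\phi_k''u_k'v_k'$ for active $k$, and zero otherwise. Apply \eqref{ids} at $x$ to this list and to $u*v$. We obtain two identities between bilinear forms on $\mathcal V$:
\[
\sum_{k\text{ active}}\epsilon_k\,\ell_k\otimes\ell_k=0,\qquad\sum_{k\text{ active}}\epsilon_kc_k\,\ell_k\otimes\ell_k=0 .
\]
By the first identity and linear independence, the two models have the same number of active classes, and their functionals are related by an orthogonal matrix. By the second, this matrix conjugates one diagonal matrix with distinct entries into another. It is therefore a signed permutation matrix. Thus the active classes of the two models are matched in pairs $(k,j)$ with $\ell_j=\pm\ell_k$.

\emph{Step 3: matched classes have equal values.} Replacing $\phi_j$ by $\phi_j(-\,\cdot)$ and $w_j$ by $-w_j$ reflects every $u_j$ and changes the sign of $\ell_j$. So we may assume that $\ell_j=\ell_k$. Define $u^0=\phi$ and $u^{i+1}=\phi*u^i$. In every active coordinate, induction shows that
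\[
(u^i)'=2(\phi')^i\phi^{(i+1)}+\text{a universal polynomial in }\phi',\dots,\phi^{(i)},\qquad i\ge1 .
\]
Since $\phi_j'(w_j)=\phi_k'(w_k)\ne0$, the equalities $\ell_j(u^i)=\ell_k(u^i)$ give $\phi_j^{(i)}(w_j)=\phi_k^{(i)}(w_k)$ for all $i\ge1$. By analyticity, $\phi_j(w_j+\cdot)-\phi_k(w_k+\cdot)$ is constant on $\R$. Both functions have infimum zero, so the constant is zero. Hence $f_j(x)=f_k(x)$.

The active classes of the two models thus have the same values, counted with multiplicity, at every point of $S'$. By continuity this holds at every point of $S$. They cancel from $\sum_J\epsilon_kf_k=0$, and we may repeat the argument with $J$ replaced by its inactive indices. At least one index is active each time, so the process ends. We conclude that $K=\tilde K$, and that at each $x\in S$ the list $(\tilde f_k(x))$ is a permutation of $(f_k(x))$.

\emph{Step 4: the permutation is constant.} At the centre $x_0$ of $S$ the values $f_k(x_0)$ are almost surely distinct, so they define a unique permutation $\pi$. Consider a segment from $x_0$ to a point of $S'$. By Lemma \ref{tangent}, it contains only finitely many points at which two of the $f_k$ agree. Between consecutive such points the permutation is constant, by continuity. Suppose that $\tilde f_j$ equals $f_k$ on one side of such a point and $f_{k'}$ on the other. Since $\tilde f_j$ is $C^1$, $f_k-f_{k'}$ has a double zero there, so $k=k'$. Thus $\tilde f_j=f_{\pi(j)}$ on the whole segment, hence on $S'$, and hence on $S$.\qed

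\bigskip\noindent
\textit{Proof of Theorem \ref{cons}.}
We first work under the prior that mixes the models of the list. Draw two problems that are conditionally independent given their common mixture $f$, each with this prior as its marginal law. There are countably many pairs of models, so Theorem \ref{ident} shows that the two problems almost surely have the same $F$. The conditional law of $F$ given $f$ is therefore a point mass. By the law of large numbers, $f$ is almost surely a measurable function of $(X_i)_{i\ge1}$, and hence so is $F$.

Now $F$ is a bounded random element of the separable Banach space of null sequences in $C(S)$. The martingale convergence theorem gives $F_l\to F$ in norm, almost surely. Each model of the list, with any shifts, is absolutely continuous with respect to the prior. So the convergence also holds almost surely under that model.

Let $S_\delta$ be the set on which the largest $f_k$ exceeds all the others by more than $\delta$. By the uniform convergence and H3, $g_l=g^*$ on $S_\delta$ for all large $l$. At each fixed $x$ the values $f_k(x)$ are almost surely distinct, so by Fubini's theorem $\int_{S\setminus S_\delta}f\to0$ as $\delta\to0$. This proves the first limit in \eqref{consistency}. For large $l$, the empirical errors of $g_l$ and $g^*$ differ by at most $l^{-1}\sum_i\I_{X_i\notin S_\delta}$. The law of large numbers, applied for rational $\delta$, gives the second limit.\qed

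\section*{Appendix B}

In this appendix we assume H4 and prove the results of Section \ref{secopt}. We put
\[
A=\frac{W_1+W_0}2,\qquad D=\frac{W_1-W_0}2,\qquad\tau=\tanh D .
\]
Then $A$ and $D$ are independent Mat\'ern fields with the same law, and
\begin{equation}\label{AD}
\log f=A+\log\cosh D+\text{constant},\qquad\Delta=f\tau .
\end{equation}

\noindent
\textit{Proof of Lemma \ref{local}.}
It suffices to treat the finitely many monomials in coordinates rescaled to $Q$. So let $P$ be deterministic with $\|P\|_Q\le1$. Errors of size $h^r$ are admissible, because $h^r\le h^{d/2}\le N^{-1/2}$. Let $t=h/j$ with $1\le j\le r$.

\emph{Step 1: linearization.} On the cell with corner $x$ write $W_k=T+R$, where $T$ is the Taylor polynomial of degree $p$ at $x$. Then $|R|\lesssim h^\nu$ and $e^{W_k}=e^T+e^TR+O(R^2)$. Integrate against $\psi_{x,t}$, whose $L^1$ norm is $O(h^{-\nu})$. The first term contributes $\lesssim h^r$, by the vanishing moments of $\psi$. The last contributes $\lesssim h^\nu\le h^r$.

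In the middle term replace $e^T$ by its Taylor polynomial $T_1$ of degree $r-1$, which is also that of $e^{W_k}$. The error is $\lesssim h^r$. The polynomial $T_1T$ is orthogonal to $\psi_{x,t}$, so we may then replace $R$ by $W_k$. With $\psi^\gamma(y)=y^\gamma\psi(y)$ and $\xi_{k\gamma}(x)=\int W_k\,(\psi^\gamma)_{x,t}$, this gives
\begin{equation}\label{lin}
\Big|\int f\psi_{x,t}-\sum_{k=0,1}\ \sum_{|\gamma|<r}\frac{t^{|\gamma|}}{\gamma!}\,\partial^\gamma f_k(x)\,\xi_{k\gamma}(x)\Big|\lesssim h^r .
\end{equation}

\emph{Step 2: averaging over the fields.} A change of variables gives
\[
\E\,\xi_{k\gamma}(x)\xi_{k'\gamma'}(x')=\I_{k=k'}\,\sigma^2\int e^{-i\lambda\cdot(x-x')/t}\,\widehat{\psi^\gamma}(\lambda)\overline{\widehat{\psi^{\gamma'}}(\lambda)}\,(t^2+|\lambda|^2)^{-\beta/2}d\lambda .
\]
By the vanishing moments, $|\widehat{\psi^\gamma}\widehat{\psi^{\gamma'}}|\,|\lambda|^{-\beta-r}$ is bounded, and it decreases rapidly at infinity. This has two consequences. First, for $x=x'$ the integral is a $C^r$ function of $t\in[0,1]$. Second, the points $x/t$ are distinct elements of $\mathbb Z^d$, so by Parseval's identity the covariance matrix of all the $\xi_{k\gamma}(x)$ has bounded operator norm. In particular $|\xi_{k\gamma}(x)|\lesssim1$, and $|\int f\psi_{x,t}|\lesssim1$.

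Let $\zeta_x$ be the product $\xi_{k\gamma}(x)\xi_{k'\gamma'}(x)$ minus its mean, and put $\Sigma(\lambda)=\sum_{x\in G_Q}P(x)\zeta_xe^{i\lambda\cdot x}$. This is a centred Gaussian quadratic form of variance $O(N)$. By hypercontractivity each of its $L^q$ norms is $O(N^{1/2})$, uniformly in $\lambda$.

The random coefficient $a=\partial^\gamma f_k\,\partial^{\gamma'}f_{k'}$ has H\"older regularity greater than $d/2$, because $|\gamma|,|\gamma'|<d/2$ and $\nu>d$. So on $S$ it agrees with an element of $H^s(\R^d)$, for a fixed $s>d/2$. By Fourier inversion and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{x\in G_Q}P(x)a(x)\zeta_x\Big|^2\le C\|a\|_{H^s}^2\int|\Sigma(\lambda)|^2\jb\lambda^{-2s}d\lambda .
\]
Every $L^q$ norm of the last integral is $O(N)$. Markov's inequality and the Borel--Cantelli lemma show that it is $\lesssim N$.

Now square the expansion \eqref{lin} and average it against $P$. By the last bound we may replace each product of two $\xi$'s by its mean, with an error $\lesssim N^{-1/2}$. After this replacement the square is a function $\Psi_x(t)$ that is $C^r$ in $t$, uniformly in $x$. The normalization of $\psi$ gives $\Psi_x(0)=f_0(x)^2+f_1(x)^2$. By the choice of the $\alpha_j$,
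\[
\sum_j\alpha_j\Psi_x(h/j)=f_0(x)^2+f_1(x)^2+O(h^r).
\]
Also $\int f\varphi_x=f(x)+O(h^r)$. This proves the lemma with $\P'$ and $\P''$ in \eqref{U} replaced by $\P_f$, the integral against $f$.

\emph{Step 3: sampling error.} Condition on $f$, and let $u_x$ stand for $\psi_{x,t}$ or for $\varphi_x$. As $x$ varies these functions have disjoint supports, and
\[
|u_x|\le Ch^{-d-\nu}\le Cl,\qquad\P_fu_x^2\le Ch^{-\beta}\le Cl .
\]
For fixed coefficients $c_x$, Bernstein's inequality gives
\[
\Big|(\P'-\P_f)\sum_xc_xu_x\Big|\le C(\log l)\Big(\sum_xc_x^2\Big)^{1/2}
\]
outside an event of probability smaller than any prescribed power of $1/l$. The same holds for $\P''$. In particular $|\P''u_x|\lesssim1$. Write
\[
\P'u_x\,\P''u_x-(\P_fu_x)^2=\P''u_x\,(\P'-\P_f)u_x+\P_fu_x\,(\P''-\P_f)u_x .
\]
Apply the bound with $c_x=P(x)\P''u_x/N$, conditionally on the second half of the sample, and then with $c_x=P(x)\P_fu_x/N$. Both contributions are $\lesssim N^{-1/2}$.\qed

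\bigskip\noindent
\textit{Proof of Theorem \ref{upper}.}
Since $\nu>2$, Bulinskaya's lemma applies to $(D,\nabla D)$. By \eqref{AD}, almost surely $|\Delta|+|\nabla\Delta|$ is bounded away from zero on $S$. Consequently $\Leb\{x\in S:|\Delta(x)|\le\delta\}=O(\delta)$. Moreover, the Taylor polynomial $T_Q$ of $\Delta$ of degree $p$ at the centre of $Q$ satisfies
\[
\|T_Q\|_Q\ge cb,\qquad\|\Delta-T_Q\|_{3Q}\lesssim b^\nu,
\]
where $c>0$ is random and $3Q$ is the concentric cube of side $3b$.

On polynomials of degree at most $2p$, the norms $\|\cdot\|_Q$, $\|\cdot\|_{3Q}$ and the root mean square over $G_Q$ are equivalent, uniformly for large $l$. Let $\bar U$ be the least squares projection of $(U_x)_{x\in G_Q}$ on these polynomials. By Lemma \ref{local},
\[
\|\bar U-T_Q^2\|_Q\lesssim b^{\nu+1}+\|\Delta^2-T_Q^2\|_Q\lesssim b^\nu\|T_Q\|_Q .
\]
Among squares of polynomials of degree at most $p$, $P_Q^2$ is closest to $\bar U$ in root mean square. Hence $\|P_Q^2-T_Q^2\|_Q\lesssim b^\nu\|T_Q\|_Q$.

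By compactness, polynomials of degree at most $p$ satisfy $\|P\|_Q\|\tilde P\|_Q\le C\|P\tilde P\|_Q$. Apply this to $P_Q-T_Q$ and $P_Q+T_Q$, one of which has norm at least $\|T_Q\|_Q$. The other then has norm $\lesssim b^\nu$. So one of the two signs, which we call the correct one, gives $\|\pm P_Q-\Delta\|_{3Q}\lesssim b^\nu$.

For large $l$ the initialization selects the correct sign, since $(2Y^1-1)\Delta(X^1)>0$. Suppose that $Q'$ has the correct sign and that $Q$ is adjacent to it. The correct sign for $Q$ gives $\|\pm P_Q-P_{Q'}\|_Q\lesssim b^\nu$, while the wrong sign gives at least $cb$. So every step selects the correct sign.

It follows that $g_l=g^*$ outside a set $\{|\Delta|\le\delta_l\}$ with $\delta_l\lesssim b^\nu$. Therefore
\[
L(g_l)-L^*=\int_S|\Delta|\,\I_{g_l\ne g^*}=O(\delta_l^2)\lesssim b^{2\nu}.
\]
The empirical statement in \eqref{consistency} follows as in Theorem \ref{cons}.\qed

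\bigskip\noindent
\textit{Proof of Theorem \ref{lower}.}
Take $h,b$ as in Section \ref{secalg} and put $I=b^{-2\nu}$. Then
\begin{equation}\label{scales}
h^{-d}b^{d+2}\asymp I,\qquad h\le Cb^3,
\end{equation}
the second relation because $\nu>d$. Fix a closed ball $S_0\subset S$ that contains no training point, and let $x\in S_0$. Constants below do not depend on $x$, $l$ or the rule. Let $\mathcal H=H^{\beta/2}(\R^d)$ be the Cameron--Martin space of $A$ and of $D$.

\emph{Step 1: a perturbation.} We look for a direction that moves $D(x)$ but hardly changes either the prior or $f$. Let $\chi(y)=\chi_0((y-x)/b)$, where $\chi_0$ is smooth, is supported in the unit ball, and has $\chi_0(0)=1$. Put $\Lambda=h^{-1}b^{-1/d}$. Let $\Pi$ and $\Pi'$ be the Fourier projections on $\{|\lambda|\le1/h\}$ and $\{1/b\le|\lambda|\le\Lambda\}$. The field $\Pi'A$ is defined through the spectral representation of $A$. Define $\xi=(\xi_A,\xi_D)$ by
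\begin{gather*}
\xi_D=\chi+\chi\,\Pi'A,\qquad\xi_A=-\Pi'(\chi D)-\Pi e,\\
e=(1-\Pi')(\chi D)+\chi(\tau-D)+\chi\tau\,\Pi'A .
\end{gather*}
The terms $\chi\Pi'A$ and $-\Pi'(\chi D)$ approximately rotate the high frequencies of the two fields into each other. By \eqref{AD}, the derivative of $\log f$ in the direction $\xi$ is, up to an additive constant,
\begin{equation}\label{score}
\xi_A+\tau\xi_D=(1-\Pi)e .
\end{equation}

\emph{Step 2: the size of $e$.} Put $w(\lambda)=\min\{\jb\lambda^\beta,l\}$ and $\|u\|_*^2=\int w|\hat u|^2$. Then
\[
\|\Pi e\|_{\mathcal H}^2+l\,\|(1-\Pi)e\|_2^2\le C\|e\|_*^2 .
\]
We claim that
\begin{equation}\label{ebound}
\E\big(\|e\|_*^2\mid D(x)\big)\le CI\qquad\text{on }\{|D(x)|\le b\}.
\end{equation}
Since $\nu>d$, we can choose $p<s<\nu'<\nu$ with $s$ so close to $\nu$ that
\begin{equation}\label{s}
h^{2s-\beta}\max\{b^4,b^{2s/d}\}\le Ch^{-d}b^2 .
\end{equation}
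We have $w(\lambda)\le Ch^{2s-\beta}\jb\lambda^{2s}$ for all $\lambda$. For $|\lambda|>\Lambda$ this holds with an extra factor $b^{2s/d}$.

Let $M$ be the $C^{\nu'}$ norm of $D$ on a fixed neighbourhood of $S$, and let $C_M$ denote quantities bounded by a polynomial in $M$. Write $D=T+R$, where $T$ is the Taylor polynomial of degree $p$ at $x$. Use the coordinate $z=(y-x)/b$ on the unit ball, and suppose that $|D(x)|\le b$. Then $T$ and all its derivatives are at most $C_Mb$, and $R$ has $C^{\nu'}$ norm at most $C_Mb^{\nu'}$. Returning from $z$ to $y$ multiplies a squared $H^q$ norm by at most $b^{d-2q}$.

For $\Phi$ equal to $\mathrm{id}$, $\tanh$ or $\tanh-\mathrm{id}$, write
\[
\chi\Phi(D)=\chi\Phi(T)+\chi R\int_0^1\Phi'(T+tR)\,dt .
\]
The first term has squared $\mathcal H$ norm at most $C_MI$. The second has squared $H^s$ norm at most $C_Mb^d$. For $\Phi=\tanh-\mathrm{id}$ the latter bound improves to $C_Mb^{d+4}$, since $\Phi'=-\tanh^2$. From \eqref{scales} and \eqref{s} we get
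\begin{align*}
\|(1-\Pi')(\chi D)\|_*^2&\le C_M\big(I+b^{-\beta}b^d+h^{2s-\beta}b^{2s/d}b^d\big)\le C_MI,\\
\|\chi(\tau-D)\|_*^2&\le C_M\big(I+h^{2s-\beta}b^{d+4}\big)\le C_MI,\\
b^{2\nu}\|\chi\tau\|_*^2&\le C_M\big(1+h^{2s-\beta}b^{d+2\nu}\big)\le C_MI .
\end{align*}
For the last term of $e$, use $w(\lambda)\le C\{w(\omega)+w(\lambda-\omega)\}$ and $\int w(\omega)\jb\omega^{-\beta}d\omega\le Ch^{-d}$. They give
\begin{align*}
\E\big(\|\chi\tau\,\Pi'A\|_*^2\mid D\big)&\le C\int_{|\omega|\ge1/b}\int w(\lambda)\,|\widehat{\chi\tau}(\lambda-\omega)|^2\jb\omega^{-\beta}d\lambda\,d\omega\\
&\le Ch^{-d}\|\chi\tau\|_2^2+Cb^{2\nu}\|\chi\tau\|_*^2\le C_MI,
\end{align*}
because $\|\chi\tau\|_2^2\le C_Mb^{d+2}$. By Gaussian regression on $D(x)$ and Fernique's theorem, all conditional moments of $M$ and of $\|f\|_\infty$ are bounded on $\{|D(x)|\le1\}$. This proves \eqref{ebound}.

\emph{Step 3: the change in the prior.} We use Gaussian integration by parts \cite[Section 1.3]{nualart}. Let $W$ be a Gaussian field with Cameron--Martin space $\mathcal H$, and let $v=v_0+BW$, with $v_0\in\mathcal H$ and $B$ a Hilbert--Schmidt operator on $\mathcal H$. Then
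\[
\E\,\partial_v\Phi(W)=\E\,\Phi(W)\delta_W(v),\qquad\E\,\delta_W(v)^2\le2\,\E\|v\|_{\mathcal H}^2,
\]
for bounded, Lipschitz, differentiable functionals $\Phi$ on $C(S)$, where $\delta_W$ is the divergence. If $B=0$, then $\delta_W(v)$ is the Wiener integral of $v_0$, and regularity of $\Phi$ is needed only in the direction $v_0$.

Given $A$, the vector $\xi_D$ is fixed. Given $D$, the vector $\xi_A$ is affine in $A$. So the formula applies to each of them, and the total divergence of $\xi$ is
\[
\delta=\delta_D(\chi)+\delta_1-\delta_A(\Pi e),\qquad\delta_1=\delta_D(\chi\Pi'A)-\delta_A(\Pi'(\chi D)).
\]
We have $\E\,\delta_D(\chi)^2=\|\chi\|_{\mathcal H}^2\le CI$. The variable $\delta_1$ is bilinear in $A$ and $D$. Its variance is the squared Hilbert--Schmidt norm of $\chi\Pi'-(\Pi'\chi)^*$ on $\mathcal H$, where $\chi$ acts by multiplication. Thus
\[
\E\,\delta_1^2=C\int_{1/b\le|\omega|\le\Lambda}\int|\hat\chi(\lambda-\omega)|^2\Big(\frac{\jb\lambda^{\beta/2}}{\jb\omega^{\beta/2}}-\frac{\jb\omega^{\beta/2}}{\jb\lambda^{\beta/2}}\Big)^2d\lambda\,d\omega .
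\]
If $|\lambda-\omega|\le\jb\omega/2$, the squared bracket is at most $C|\lambda-\omega|^2\jb\omega^{-2}$. Otherwise it is at most $C|\lambda-\omega|^\beta(\jb\omega^{-\beta}+\jb\lambda^{-\beta})$. Hence
\[
\E\,\delta_1^2\le Cb^{d-2}(\Lambda^{d-2}+\log\Lambda)+C\|\chi\|_{\mathcal H}^2\le CI,
\]
since $\Lambda^{d-2}\le h^{-d}b^{-1}h^2\le Ch^{-d}b^5$ by \eqref{scales}.

Given $A$, the variables $\delta_D(\chi)+\delta_1$ and $D(x)$ are centred and jointly Gaussian. Conditioning on a value with $D(x)^2\le\operatorname{Var}D(x)$ therefore does not increase the second moment of the former. Together with \eqref{ebound}, this yields, for large $l$,
\begin{equation}\label{div}
\E\big(|\delta|\mid D(x)\big)\le Cb^{-\nu}\qquad\text{on }\{|D(x)|\le b\}.
\end{equation}

\emph{Step 4: the error at $x$.} Put $G=\E(2g_l(x)-1\mid A,D)$, so that $|G|\le1$. For large $l$, $\xi_D$ vanishes at the training points, so $\D^n$ does not change in the direction $\xi$. Differentiate the likelihood of $\X_l$ and use \eqref{score} and the Cauchy--Schwarz inequality. This gives
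\[
|\partial_\xi G|\le\Big(l\int_S\{(1-\Pi)e\}^2f\Big)^{1/2}\le C\|f\|_\infty^{1/2}\|e\|_* .
\]
So \eqref{div} also holds with $\partial_\xi G$ in place of $\delta$.

Let $\zeta$ be a smooth even function that equals $1$ on $[0,1/2]$, is nonincreasing on $[1/2,1]$, and vanishes on $[1,\infty)$. Let $\eps=\kappa b^\nu$, where $\kappa\le1$ will be fixed below. Integration by parts for the functional $G\,\zeta(D(x)/\eps)$ gives
\[
\frac1\eps\,\E\Big[G\,\zeta'\Big(\frac{D(x)}\eps\Big)\big(1+\Pi'A(x)\big)\Big]=\E\Big[\zeta\Big(\frac{D(x)}\eps\Big)\big(G\delta-\partial_\xi G\big)\Big].
\]
The right-hand side is at most $C\eps b^{-\nu}=C\kappa$ in absolute value. Moreover $\Pi'A(x)$ is independent of $D$, $\E|\Pi'A(x)|\le Cb^\nu$, and $\zeta'(t)=-|\zeta'(t)|\operatorname{sgn}t$. It follows that
\[
\Big|\E\big[(2g_l(x)-1)\operatorname{sgn}(D(x))\,|\zeta'(D(x)/\eps)|\big]\Big|\le C\eps(\kappa+b^\nu).
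\]
On the other hand $\E|\zeta'(D(x)/\eps)|\ge c\eps$. Fix $\kappa$ small and subtract. For large $l$ we obtain
\begin{equation}\label{point}
\P\big(g_l(x)\ne g^*(x),\ \eps/2\le|D(x)|\le\eps\big)\ge c\eps .
\end{equation}

\emph{Step 5: the risk.} We have $\P(|D(x)|\le\eps,\ |\partial_1D(x)|\le\theta)\le C\eps\theta$. So for a small fixed $\theta>0$, \eqref{point} remains true, with a smaller $c$, if we add the condition $|\partial_1D(x)|>\theta$. Let $V_l$ be $\eps^{-1}$ times the measure of the set of $x\in S_0$ that satisfy all three conditions. Then $\E V_l\ge c$.

Put $M_2=\sup_S|\partial_1^2D|$. Cut each line of $S$ parallel to the first axis into at most $1+2M_2/\theta$ intervals of length at most $\theta/(2M_2)$. On an interval that contains a point with $|\partial_1D|>\theta$, we have $|\partial_1D|\ge\theta/2$ throughout, so the set $\{|D|\le\eps\}$ has length at most $4\eps/\theta$ there. Hence $V_l\le(4/\theta)(1+2M_2/\theta)$, and $\E V_l^2\le C$. The Paley--Zygmund inequality gives $\P(V_l\ge c')\ge c'$ for some $c'>0$. Finally, by \eqref{AD},
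\[
L(g_l)-L^*=\int_Sf|\tau|\,\I_{g_l\ne g^*}\ge\eps\tanh(\eps/2)\,V_l\,\inf_Sf .
\]
The variable $\inf_Sf$ is positive and does not depend on $l$, and $\eps^2\asymp l^{-\rho}$. The theorem follows.\qed

\end{document}
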